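# Sampling along spheres: the number of rows needed for a near-best snapshot solution of the heat equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The SubApSnap algorithm of Jones and Nakatsukasa solves $A(p)x(p)=b(p)$ in the span of $r$ snapshots while reading $O(r)$ of the $n$ rows of $A(p)$. Its guarantees concern the residual. We determine how many rows are needed to make the *error* near-optimal instead. We consider the finite-difference stationary heat equation with a known right-hand side and conductivities in $[1/2,2]$, where the new matrix is accessible only through its rows. The goal is an energy-norm error within a factor 3 of the best in the snapshot space, with probability $2/3$. For $2\le r\le n/C$, the worst-case number of rows is $\Theta(\sqrt{nr})$ in two dimensions and $\Theta(n^{2/3}r^{1/3}/\log(n/r))$ in three. The lower bound covers all adaptive randomised methods, and holds even for conductivities arbitrarily close to 1. The upper bound is attained by measuring fluxes through random circles or spheres. We also give an example in which SubApSnap, with any rows and weights that give a full-rank subproblem, misses the best error by a factor of order the inverse mesh width.

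## 1 Introduction

Many computations require the solution of $A(p)x(p)=b(p)$, with $A(p)\in\mathbb R^{n\times n}$, at a large number of parameter values. SubApSnap [13] first computes a snapshot matrix $X=[x(p_1),\dots,x(p_r)]$. At a new value $p_*$ it returns

$$\hat x=\operatorname*{argmin}_{v\in\operatorname{span}(X)}\|S(A(p_*)v-b(p_*))\|_2,\tag{1.1}$$

where $S$ selects, and possibly weights, $O(r)$ rows. Theorem 5.2 of [13] compares the residual of $\hat x$ with the smallest residual in $\operatorname{span}(X)$, provided that $A(p_*)$ is close to the matrix at a snapshot point.

The first application in [13] is the stationary heat equation. For this equation the usual benchmark is Céa's lemma: the Galerkin solution in $\operatorname{span}(X)$ has near-best *error* in the energy norm. Computing that solution requires $X^TA(p_*)X$, which involves every row. We ask whether the guarantee of [13] can be strengthened to a Céa lemma, by a better choice of $S$ or by a different use of the rows.

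We answer this for finite differences on a uniform grid in fixed dimension $D\ge2$. The right-hand side is known, the conductivities lie in $[1/2,2]$, and no formula for their dependence on $p$ is available.

- **No choice of $S$ suffices.** There is one problem with $r=2$ on which every full-rank instance of (1.1) loses a factor of order $n^{1/D}$, even with all $n$ rows (Theorem 4.1).
- **No method succeeds with a mesh-independent number of rows.** For $2\le r\le n/C$, a constant factor requires order $\sqrt{nr}$ rows in the worst case when $D=2$, and order $n^{2/3}r^{1/3}/\log(n/r)$ when $D=3$ (Theorem 5.2).
- **These orders are attained**, including the logarithm, by an adaptive randomised algorithm (Theorem 6.3). The rows can be fixed offline at the cost of a factor $O(\log^2(2r))$ (Corollary 6.4).

Both bounds come from one observation. Adding a divergence-free field to the heat flux changes the conductivity but leaves the temperature unchanged. Such a field masks every linear measurement of the flux except combinations of total fluxes through closed surfaces. A method must therefore read entire surfaces, and the cost is governed by isoperimetry. In two dimensions large curves are the most economical. In three dimensions surfaces of all sizes are equally economical, and combining them saves a logarithm.

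## 2 Existing algorithms and bounds

SubApSnap extends DEIM [6]. It is discussed in the survey [7], which cautions that reusing rows can fail for general families, and is adapted to eigenproblems in [12]. The obstruction found here is different, as it persists when the rows are chosen afresh for each $p_*$.

The closest algorithm for our problem is the sketched finite element method of Lung, Wu, Kamilis and Polydorides [15], which estimates $X^TA(p)X$ by sampling elements. Its sampling error decays at the Monte Carlo rate and is measured against the size of the solution, not against the best approximation error. That paper also notes that residual minimisation can have a worse subspace error than Galerkin projection. Theorem 4.1 shows that no weighting of the rows repairs this.

Empirical interpolation [3] and empirical quadrature [8] have mesh-independent cost, but need the coefficient or the integrands to be captured by training data as well. Sketching of dual norms [2] obtains a cheap online phase from an affine decomposition of $A(p)$. Summing equations over subdomains, as our algorithm does, is the finite-volume principle. Carlberg, Choi and Sargsyan [5] used it in model reduction to enforce conservation.

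Lower bounds are known in other access models. Heinrich [11] treats elliptic problems given samples of the right-hand side. Andoni, Krauthgamer and Pogrow [1] bound the probes of $b$ needed for local estimates of the solution of a Laplacian system. Mou, Pananjady and Wainwright [16] prove optimal Céa-type inequalities from independent noisy observations. We are not aware of earlier matching bounds for exact, adaptively chosen rows.

Our proofs use several classical ideas: Gustin's boxing argument [10], the reduction of adaptive to fixed information under a Gaussian prior [18], a reproducing formula of Calderón type [4], and Kendall's averaging over the centre of a ball [14].

*Notation.* The letters $c,C$ denote positive constants that depend only on $D$ and may change between occurrences, and $\asymp$ denotes equality up to such constants. For positive definite $M$ we write $\|v\|_M^2=v^TMv$. Products and quotients of vectors are entrywise.

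## 3 The heat equation with a snapshot

### 3.1 Problem and access model

The unknowns sit at the $n=(N-1)^D$ interior nodes of $\{0,\dots,N\}^D$, with zero boundary values. Let $G$ be the matrix of forward differences along the grid edges that have an interior endpoint. A *conductivity* is a vector $a$ with one entry $a_e\in[1/2,2]$ per edge. Set

$$A=G^T\operatorname{diag}(a)G,\qquad L=G^TG,\qquad\text{so that}\quad \tfrac12L\preceq A\preceq2L.\tag{3.1}$$

The conductivity depends on $p$, while $b$ is fixed and known. From now on $A=A(p_*)$ and $x=A^{-1}b$. The best approximation error is

$$\operatorname{best}(x)=\min_{v\in\operatorname{span}(X)}\|x-v\|_L.$$

A *method* is given $b$, the matrices $A(p_1),\dots,A(p_r)$ and $X$, and has unlimited computing time. It reads at most $s$ rows of $A$, possibly at random and depending on what it has already read. It then returns any $\hat x\in\mathbb R^n$. It is *$K$-accurate* on a set of conductivities if, for each $a(p_*)$ in that set,

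$$\mathbb P\big(\|\hat x-x\|_L\le K\operatorname{best}(x)\big)\ge 2/3 .$$

### 3.2 Row complexity

For $t\ge1$ define

$$Z(t)=\sum_{j\ge0:\ 2^j\le t}2^{j(3-D)},\qquad
\Psi(t)=\begin{cases}t,&D=2,\\ t^2/(1+\log t),&D=3,\\ t^2,&D\ge4.\end{cases}$$

The function $\Psi$ is increasing, and for $u,t\ge1$,

$$\Psi(t)\asymp t^2/Z(t),\qquad t\le\Psi(t)\le t^{D-1},\qquad \Psi(ut)\le u^{D-1}\Psi(t).\tag{3.2}$$

Write $\mathcal R(r)=r\,\Psi((n/r)^{1/D})$.

**Theorem 3.1.** *Let $2\le r\le n/C$. The least $s$ for which some method is $3$-accurate on all conductivities, for every $b$ and every choice of $r$ snapshots, satisfies $s\asymp\mathcal R(r)$.*

| Dimension | Rows necessary and sufficient |
|---|---|
| $D=2$ | $\sqrt{nr}$ |
| $D=3$ | $n^{2/3}r^{1/3}/\log(n/r)$ |
| $D\ge4$ | $n^{2/D}r^{1-2/D}$ |

*Table 1: The order of $\mathcal R(r)$.*

The proof occupies Sections 5 and 6.

### 3.3 A base solution

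All our examples use the same smooth positive source:

$$x_0(i)=N^{1-2D}\prod_{k=1}^Di_k(N-i_k),\qquad b=Lx_0.\tag{3.3}$$

Direct calculation gives $0<b_i\le C/N$ and $\|Gx_0\|_\infty\le1$. It also gives $Gx_0\ge c$ on every edge of the box $\mathcal B=[N/8,3N/8]^D$. In particular $\|x_0\|_L\asymp\sqrt n$ for large $N$.

**Lemma 3.2.** *Suppose that $Gv$ is supported on edges of $\mathcal B$ and $\|Gv\|_\infty\le c$. Then $x_0+v$ is the exact solution for a conductivity with $\|a-1\|_\infty\le C\|Gv\|_\infty$.*

*Proof.* Take $a=Gx_0/G(x_0+v)$ on the support of $Gv$, and $a=1$ elsewhere. Then $a\,G(x_0+v)=Gx_0$. $\square$

## 4 SubApSnap: one example for every subsampling

Since $\kappa_2(A)\le CN^2$, a residual within a constant of the minimum gives an error of at most $CN\operatorname{best}(x)$. We show that choosing $S$ well cannot reduce this factor.

**Theorem 4.1.** *Let $N\ge C$ and $0<\epsilon\le1$, and take $b$ from (3.3). There are two snapshot conductivities and a new conductivity, all within $C/N$ of $1$, with the following property. For every weighted subsampling matrix $S$ such that $SAX$ has full column rank, including $S=I$, the solution of (1.1) satisfies*

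$$\|\hat x-x\|_L\ge c\,\epsilon\|x\|_L,\qquad\text{whereas}\qquad \operatorname{best}(x)\le \frac{C\epsilon}{N}\|x\|_L .$$

*Proof.* Let $z(i)=(-1)^{i_1+\dots+i_D}/N$ on the nodes of $[N/6,N/3]^D$, and $z=0$ elsewhere. Let $\mathcal N$ consist of these nodes and their neighbours. By Lemma 3.2 we can choose the new conductivity so that $x=x_0+\epsilon z$ and $\|a-1\|_\infty\le C/N$.

In the sum $(Az)_i=\sum_{j\sim i}a_{ij}(z_i-z_j)$, all nonzero terms have the same sign. Hence $|Az|\ge1/(2N)$ on $\mathcal N$, and $Az=0$ elsewhere.

Let $w_0(i)=N\omega(i/N)$, where $\omega\ne0$ is smooth and compactly supported in $(1/6,1/3)^D$. Both $x_0$ and $w_0$ have bounded first differences and second differences of size $O(1/N)$. Therefore $|Ax_0|,|Aw_0|\le C/N$. Also $Aw_0=0$ outside $\mathcal N$. After multiplying $\omega$ by a small constant, we have

$$|Aw_0|\le\tfrac12|Az|\quad\text{entrywise}.$$

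Put $w=w_0+z$, and use Lemma 3.2 to realise the snapshots $x_0$ and $x_0+w/N$. Then $\operatorname{best}(x)\le\epsilon\|z\|_L\le C\epsilon\sqrt n/N$.

Write $\hat x=x_0+\epsilon v$ with $v=\alpha x_0+\beta w$. Comparing $v$ with the candidate $w$ gives

$$\|SA(v-z)\|_2\le\|SAw_0\|_2\le\tfrac12\|SAz\|_2 .$$

Thus the rows of $SAv$ that come from $\mathcal N$ have norm at least $\frac12\|SAz\|_2$. This number is positive: full rank gives $SAw\neq0$, so $S$ selects a row in $\mathcal N$. On $\mathcal N$ we have $|Av|\le C(|\alpha|+|\beta|)|Az|$. It follows that $|\alpha|+|\beta|\ge c$.

On the edges of $[N/8,N/7]^D$ we have $Gw=0$, so $\|v\|_L\ge c|\alpha|\sqrt n$. Consequently

$$c|\beta|\sqrt n\le|\beta|\,\|w\|_L\le\|v\|_L+|\alpha|\,\|x_0\|_L\le C\|v\|_L .$$

Hence $\|v\|_L\ge c\sqrt n$, and $\|\hat x-x\|_L=\epsilon\|v-z\|_L\ge c\epsilon\sqrt n$. Finally, $\|x\|_L\asymp\sqrt n$. $\square$

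## 5 Lower bound: arbitrary methods

We will place one snapshot in each of $r-1$ disjoint cells. The main step is to show that a few edges of a cell cannot determine the coefficient of its snapshot.

### 5.1 Flows in a cell

A *cell* is a cube of $m^D$ interior nodes, where $m\ge C$ is a power of two. We identify it with $\{0,\dots,m-1\}^D$. A *flow* on a cube is a vector supported on the edges with both ends in that cube. It is *divergence-free* if $G^T$ annihilates it. We write $\ell_R$ for the number of nodes along a side of a dyadic subcube $R$.

If $h$ is supported on $R$ and sums to zero, there is a flow $\mathcal F_Rh$ on $R$, linear in $h$, with

$$G^T\mathcal F_Rh=h,\qquad\|\mathcal F_Rh\|_\infty\le2\ell_R\|h\|_\infty.\tag{5.1}$$

To construct it, let $P_k$ average over the first $k$ coordinates of $R$, so that $h=\sum_{k=1}^D(P_{k-1}-P_k)h$. The $k$th term sums to zero on each line in direction $k$. Its negated partial sums along these lines define the flow in that direction.

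Let $\Pi_R$ be the Haar projector of $R$. This is the orthogonal projector onto the functions that are supported on $R$, are constant on its $2^D$ children, and sum to zero. Fix a power of two $\ell$ with $2\le\ell\le m$. Let $\mathcal H$ be the space of functions on the cell that sum to zero on every dyadic cube of side $\ell$. For $z\in\mathcal H$ we have $z=\sum_R\Pi_Rz$, where $R$ ranges over the dyadic cubes with $2\le\ell_R\le\ell$. With the same range of $R$, define

$$\|z\|_*^2=\sum_R\ell_R^{-1}\|\Pi_Rz\|_2^2,\qquad \mathcal Fz=\sum_R\mathcal F_R\Pi_Rz .$$

Then $G^T\mathcal Fz=z$ and $\|\mathcal Fz\|_\infty\le C\ell\|z\|_\infty$.

Suppose that $z$ is a standard Gaussian vector in $(\mathcal H,\|\cdot\|_*)$. The pieces $\Pi_Rz$ are then independent, with $\mathbb E\|\Pi_Rz\|_2^2=(2^D-1)\ell_R$. Each piece is constant on the children of $R$, so (5.1) gives $\|\mathcal F_R\Pi_Rz\|_2\le C\ell_R\|\Pi_Rz\|_2$. Therefore

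$$\mathbb E\|\mathcal Fz\|_2^2\le C\sum_R\ell_R^3\le Cm^DZ(\ell).\tag{5.2}$$

Finally, fix a smooth $\omega\neq0$ compactly supported in $(1/4,3/4)^D$. Put $w(i)=m\,\omega(i/m)$ and $f=Lw$. Then $Gw$ is a flow on the cell, and

$$\|Gw\|_\infty\le C,\qquad\|w\|_L^2\asymp m^D,\qquad\|f\|_\infty\le \frac Cm,\qquad|f_i-f_j|\le \frac{C|i-j|}{m^2}.\tag{5.3}$$

### 5.2 Hiding a snapshot from a few edges

**Lemma 5.1.** *Let $E$ be a set of at most $q$ edges of the cell, where $2^{D+4}q\le\ell^{D-1}$. There are $z\in\mathcal H$ and a divergence-free flow $\zeta$ on the cell such that*

$$Gw=\mathcal Fz+\zeta\ \text{ on }E,\qquad\|z\|_*^2\le Cq/m^2,\qquad\|\zeta\|_2\le Cq\,m^{D/2}.$$

*Proof.* By a *component* we mean a connected component of the cell after the edges in $E$ are deleted.

*Step 1: covering the small components.* Let $T'$ be a union of components, with density $\rho$ in a dyadic cube $R$. Apply (5.1) to $h=(1_{T'}-\rho)1_R$. Within the cell, $G1_{T'}$ is supported on $E$, so

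$$\rho(1-\rho)\ell_R^D=h^T1_{T'}=(\mathcal F_Rh)^TG1_{T'}\le2\ell_R|E\cap R|.\tag{5.4}$$

Here $E\cap R$ denotes the edges of $E$ with both ends in $R$.

Put $\kappa=2^{-D-1}$. When $R$ is the whole cell, (5.4) gives $\rho(1-\rho)\le\kappa/4$, which excludes $\rho\in[\kappa,1-\kappa]$. Adding the components one at a time, the density must jump over this interval. So one component has density above $1-2\kappa$, and hence above $1-\kappa$. Let $T$ be the union of the other components.

Let $\mathcal Q$ be the family of maximal dyadic cubes in which $T$ has density at least $\kappa$. These cubes are disjoint, and their union $U$ contains $T$. By maximality, the density in each is below $2^D\kappa=1/2$. Summing (5.4) over them gives

$$\sum_{Q\in\mathcal Q}\ell_Q^{D-1}\le2^{D+3}q\le\tfrac12\ell^{D-1}.\tag{5.5}$$

In particular each $\ell_Q<\ell$, and $|U|\le\ell^D/2$.

*Step 2: cancelling the source on $U$.* In each dyadic cube $P$ of side $\ell$, set $z=f$ on $P\cap U$. On $P\setminus U$, set $z$ equal to the constant $\beta_P$ that makes the sum over $P$ vanish. Then $z\in\mathcal H$, and $\|z\|_\infty\le C/m$ because $|P\cap U|\le|P|/2$.

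To bound $\|z\|_*$ we distinguish three kinds of cube $R$.

(i) If $R$ misses $U$, then $z$ is constant on $R$ and $\Pi_Rz=0$.

(ii) If $R\subseteq Q\in\mathcal Q$, then (5.3) gives $\|\Pi_Rz\|_2^2\le C\ell_R^{D+2}/m^4$. The cubes inside $Q$ together contribute at most $C\ell_Q^{D+1}/m^4\le C\ell_Q^{D-1}/m^2$ to $\|z\|_*^2$.

(iii) Otherwise $R\cap U$ is a union of cubes $Q\subsetneq R$. With $P\supseteq R$ as above,
$$\|\Pi_Rz\|_2^2\le\|(z-\beta_P)1_R\|_2^2\le C|R\cap U|/m^2 .$$
These cubes together contribute at most
$$\frac C{m^2}\sum_{Q\in\mathcal Q}\ell_Q^D\sum_{R\supsetneq Q}\ell_R^{-1}\le\frac C{m^2}\sum_{Q\in\mathcal Q}\ell_Q^{D-1}.$$

Now (5.5) gives $\|z\|_*^2\le Cq/m^2$.

*Step 3: closing up the flow.* Let $F=Gw-\mathcal Fz$, so that $\|F\|_\infty\le C$. The vector $G^TF=f-z$ vanishes on $T$ and has total sum zero. It therefore sums to zero on every component. The same is true of $G^T(F1_E)$, since an edge outside $E$ has both ends in one component.

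Using a spanning tree of each component, we find a flow $F'$ that vanishes on $E$ and satisfies

$$G^TF'=G^T(F1_E),\qquad\|F'\|_\infty\le\|G^T(F1_E)\|_1\le Cq .$$

Then $\zeta=F1_E-F'$ has the required properties. $\square$

### 5.3 The bound

**Theorem 5.2.** *Let $r\ge2$, $K\ge1$ and $0<\delta\le1/2$, and suppose that $t=(n/r)^{1/D}/K\ge C$. Take $b$ from (3.3). There are $r$ snapshot conductivities within $\delta$ of $1$ such that every method that is $K$-accurate on $\{a:\|a-1\|_\infty\le\delta\}$ has*

$$s\ge c\,r\,\Psi(t).$$

*The constants do not depend on $\delta$. For $D=2$ the bound is $s\ge c\sqrt{nr}/K$.*

*Proof.* Let $m$ be the largest power of two for which $\mathcal B$ contains $r-1$ disjoint cells. Then $m\asymp(n/r)^{1/D}$. Let $w_j$ be the copy of $w$ in cell $j$. By Lemma 3.2 we may take the snapshots to be $x_0$ and $x_0+c\delta w_j$ for $1\le j<r$.

Put $q=1+\lfloor4Ds/(r-1)\rfloor$, and let $\ell$ be the least power of two with $\ell^{D-1}\ge2^{D+4}q$. Since $t$ is large and $m/K\asymp t$, it suffices to prove $q\ge c\Psi(m/K)$. If $\ell>m/K$, this follows from $q\asymp\ell^{D-1}$ and (3.2). So assume $\ell\le m/K$.

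*A random conductivity.* Set $\gamma=m/\sqrt q$ and $\Lambda=\gamma q\,m^{D/2}$. Independently in each cell, draw a scalar $\theta_j$, a function $z_j\in\mathcal H$ and a divergence-free flow $\zeta_j$, jointly standard Gaussian for the squared norm

$$\gamma^{-2}\theta_j^2+\|z_j\|_*^2+\Lambda^{-2}\|\zeta_j\|_2^2.\tag{5.6}$$

Define

$$v=\sum_j\theta_jw_j,\qquad g=\sum_j\mathcal Fz_j,\qquad Y=-Gv+g+\sum_j\zeta_j .$$

Let $a=1+\epsilon Y/Gx_0$ on the edges of the cells, and $a=1$ elsewhere. Choose $\epsilon>0$ so small that, with probability at least $0.99$,

$$\|a-1\|_\infty\le\min\{\delta,\sqrt{Z(\ell)}/\gamma\}.\tag{5.7}$$

On the remaining inputs we extend the method arbitrarily, still with at most $s$ rows.

*The snapshot space is accurate.* Since $G^T\zeta_j=0$,

$$A(x_0+\epsilon v)-b=\epsilon\,G^T\big(g+(a-1)Gv\big).$$

By (5.2), (5.3) and Markov's inequality, each of the bounds $\|g\|_2\le C\sqrt{nZ(\ell)}$ and $\|Gv\|_2\le C\gamma\sqrt n$ holds with probability at least $0.99$. Under (5.7) we have $\|A^{-1}G^Th\|_L\le2\|h\|_2$ for every $h$. So, with probability at least $0.97$,

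$$\operatorname{best}(x)\le\|x-x_0-\epsilon v\|_L\le C\epsilon\sqrt{nZ(\ell)}.\tag{5.8}$$

*The method cannot find the coefficients.* Fix its internal randomness. Whenever it requests a row, reveal $Y$ on all $2D$ edges at that node, which determines the row. Each request depends only on values already revealed. By induction on the requests, the conditional law of $(\theta_j,z_j,\zeta_j)_j$ given the transcript is the same as if the revealed edges had been fixed in advance. It is thus a translate of the standard Gaussian on the subspace where $Y$ vanishes on those edges.

At most $2Ds$ edges are revealed, so at least half of the cells contain at most $q$ of them. Call these cells *light*. For a light cell $j$, Lemma 5.1 gives a vector in the subspace with $\theta_j=1$ and squared norm (5.6) at most $C\gamma^{-2}$. The conditional variance of $\theta_j$ is therefore at least $c\gamma^2$.

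The $w_j$ are $L$-orthogonal. Let $\hat\theta_j$ be the coefficients of the $L$-orthogonal projection of $(\hat x-x_0)/\epsilon$ onto their span. These are functions of the transcript. For a small enough constant $c'$, each light cell has $|\hat\theta_j-\theta_j|\le c'\gamma$ with conditional probability at most $0.01$. By Markov's inequality, with probability at least $0.98$ this happens in at most half of the light cells. In that case

$$\|\hat x-x_0-\epsilon v\|_L^2\ge\epsilon^2\|w\|_L^2\sum_j(\hat\theta_j-\theta_j)^2\ge c\,\epsilon^2\gamma^2n.\tag{5.9}$$

*Conclusion.* The method meets its error bound with probability at least $0.99\cdot\frac23$. Hence there is an outcome on which this bound, (5.8) and (5.9) all hold. The triangle inequality gives $c\gamma\le C(K+1)\sqrt{Z(\ell)}$. Therefore

$$q\ge \frac{c\,(m/K)^2}{Z(\ell)}\ge\frac{c\,(m/K)^2}{Z(m/K)}\ge c\,\Psi(m/K).\qquad\square$$

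**Remarks on Theorem 5.2.** Interpolating the $r+1$ conductivities piecewise linearly gives a Lipschitz one-parameter family, which is the setting of [13, Cor. 5.3]. Moreover $\operatorname{span}(X)$ does not depend on $\delta$, and $\|A-L\|_2\le4D\delta$. Given any unweighted $S$ with $SLX$ of full column rank, we can therefore take $\delta$ small enough that the hypothesis of [13, Thm. 5.2] holds. Strengthening that closeness hypothesis cannot produce a Céa lemma.

The hard instances lie in the high-accuracy regime, as they must, since Monte Carlo sampling [15] is available for a fixed tolerance. Each $Y_e$ has variance at most $C\Lambda^2$, so (5.7) holds for

$$\epsilon=\frac{c\min\{\delta,\sqrt{Z(\ell)}/\gamma\}}{\Lambda\sqrt{\log n}} .$$

For $D=2$, fixed $\delta$ and $s\asymp\sqrt{nr}$, the bounds (5.8) and (5.9) then correspond to relative errors of order $r/(n\sqrt{\log n})$.

## 6 Upper bound: sampling along spheres

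Let $V$ be a basis of the snapshot space. We replace the Galerkin test matrix $V$ by a random matrix $W$ with piecewise constant columns. The product

$$W^TA=(GW)^T\operatorname{diag}(a)G$$

involves only the edges on which $GW$ has a nonzero row. One row of $A$ per such edge suffices. (For edges that join a node to the boundary, only their total conductivity enters, and this is the row sum.)

### 6.1 Sums of equations over balls

For $\xi\in\frac\pi N\{1,2,\dots\}^D$ let $\psi_\xi(y)=(2/N)^{D/2}\prod_k\sin(\xi_ky_k)$. These functions form an orthonormal basis of $L^2([0,N]^D)$. Let $u_\xi\in\mathbb R^n$ be the restriction of $\psi_\xi$ to the nodes. For $\xi\in\Xi=\frac\pi N\{1,\dots,N-1\}^D$, the $u_\xi$ form an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_\xi\asymp|\xi|^2$.

Put $\ell_j=2^j/(\pi\sqrt D)$ for $j\ge0$. For a centre $y\in[0,N]^D$ define

$$\phi_{j,y}(i)=\sum_\sigma\det(\sigma)\,\mathbf 1\big[\,|\sigma i-y|\le\ell_j\,\big],$$

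where $\sigma$ ranges over the group generated by the reflections in the faces of $[0,N]^D$. This is the indicator of a ball, folded so as to vanish on the boundary. At most $C\ell_j^{D-1}$ lattice edges leave the ball, so $G\phi_{j,y}$ has at most $C\ell_j^{D-1}$ nonzeros.

Let $\chi_j(\xi)=\int_{|y|\le\ell_j}\cos(\xi\cdot y)\,dy$. Since $\psi_\xi$ is odd under each reflection, unfolding gives

$$\int_{[0,N]^D}\phi_{j,y}\,\psi_\xi(y)\,dy=\chi_j(\xi)\,u_\xi.\tag{6.1}$$

We need two estimates:

$$\chi_j(\xi)\ge c\,\ell_j^D\ \text{ if }\ell_j|\xi|\le1,\qquad\quad\chi_j(\xi)^2\le \frac{C\ell_j^{2D}}{(1+\ell_j|\xi|)^{D+1}}\ \text{ for all }\xi.\tag{6.2}$$

The first is immediate. The second is the classical decay of the Fourier transform of a ball [17, Ch. VIII].

**Lemma 6.1.** *For every $\rho\in\mathbb R^n$,*

$$\sum_{j\ge0}\ell_j^{2-2D}\int_{[0,N]^D}(\phi_{j,y}^T\rho)^2\,dy\le C_1\,\rho^TL^{-1}\rho ,$$

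*where $C_1$ depends only on $D$.*

*Proof.* A frequency $\xi'$ with a coordinate in $\pi\mathbb Z$ has $u_{\xi'}=0$. Every other frequency is of the form $\xi'=(|\xi_k+2\pi z_k|)_k$ for unique $\xi\in\Xi$ and $z\in\mathbb Z^D$, and then $u_{\xi'}=\pm u_\xi$. Parseval's identity and (6.1) give

$$\int(\phi_{j,y}^T\rho)^2\,dy=\sum_{\xi\in\Xi}(u_\xi^T\rho)^2\sum_{z\in\mathbb Z^D}\chi_j(\xi+2\pi z)^2 .$$

Since $|\xi+2\pi z|\ge\pi|z|$, the terms with $z\neq0$ sum to at most $C\ell_j^{D-1}$. As $1+\ell_j|\xi|\le C\ell_j$ on $\Xi$, the whole inner sum is at most $C\ell_j^{2D}(1+\ell_j|\xi|)^{-D-1}$. To finish, note that $D+1>2$, so

$$\sum_j\ell_j^2(1+\ell_j|\xi|)^{-D-1}\le C|\xi|^{-2}\le C/\lambda_\xi.\qquad\square$$

**Lemma 6.2.** *Let $V\in\mathbb R^{n\times k}$ satisfy $V^TLV=I$, and let $M\ge1$. There is a random $W\in\mathbb R^{n\times k}$, whose law depends only on $V$ and $M$, such that*

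$$\mathbb E\|(W-V)^T\rho\|_2^2\le\rho^TL^{-1}\rho/M\qquad\text{for every }\rho\in\mathbb R^n.\tag{6.3}$$

*The expected number of nonzero rows of $GW$ is at most $CM\mathcal R(k)$.*

*Proof.* For $\xi\in\Xi$ put $t_\xi=\pi\sqrt D/|\xi|\ge1$. Let $\alpha_j(\xi)=2^{j(3-D)}/Z(t_\xi)$ if $2^j\le t_\xi$, and $\alpha_j(\xi)=0$ otherwise. These weights sum to one over $j$, and are nonzero only when $\ell_j|\xi|\le1$. Define

$$h_j(y)=\sum_{\xi\in\Xi:\ t_\xi\ge2^j}\frac{\alpha_j(\xi)}{\chi_j(\xi)}\,\psi_\xi(y)\,V^Tu_\xi\in\mathbb R^k .$$

Only finitely many $h_j$ are nonzero. By (6.1),

$$\sum_j\int\phi_{j,y}\,h_j(y)^T\,dy=\sum_{\xi\in\Xi}u_\xi u_\xi^TV=V.$$

Independently for each $j$, draw centres from a Poisson process $\mathcal P_j$ on $[0,N]^D$ with intensity $\mu_j(y)=C_1M\ell_j^{2D-2}\|h_j(y)\|_2^2$. Set

$$W=\sum_j\sum_{y\in\mathcal P_j}\frac{\phi_{j,y}\,h_j(y)^T}{\mu_j(y)} .$$

The sum of a function $F$ over a Poisson process of intensity $\mu$ has mean $\int F\mu$ and variance $\int F^2\mu$ (Campbell's theorem [9]). Hence $\mathbb EW=V$ and

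$$\mathbb E\|(W-V)^T\rho\|_2^2=\sum_j\int_{\mu_j>0}\frac{\|h_j(y)\|_2^2\,(\phi_{j,y}^T\rho)^2}{\mu_j(y)}\,dy .$$

Lemma 6.1 now gives (6.3).

By Parseval's identity and (6.2), the expected number of nonzero rows of $GW$ is at most

$$C\sum_j\ell_j^{D-1}\!\int\mu_j\le CM\sum_{\xi\in\Xi}\|V^Tu_\xi\|_2^2\sum_j\alpha_j(\xi)^2\,2^{j(D-3)}=CM\sum_{\xi\in\Xi}\frac{\|V^Tu_\xi\|_2^2}{Z(t_\xi)} .$$

Put $\tau_\xi=\lambda_\xi\|V^Tu_\xi\|_2^2$. By (3.2), the right-hand side is at most $CM\sum_\xi\tau_\xi\Psi(t_\xi)$.

Because $L^{1/2}V$ has orthonormal columns, $0\le\tau_\xi\le1$ and $\sum_\xi\tau_\xi=k$. At most $(N\beta/\pi)^D$ frequencies satisfy $|\xi|\le\beta$, so the $i$th largest $t_\xi$ is at most $C(n/i)^{1/D}$. Using (3.2) again,

$$\sum_\xi\tau_\xi\Psi(t_\xi)\le C\,\Psi\big((n/k)^{1/D}\big)\sum_{i=1}^k(k/i)^{1-1/D}\le C\,\mathcal R(k).\qquad\square$$

### 6.2 The algorithm

The bound (6.3) does not make $W^TAV$ well conditioned, but it does limit the number of small singular values. We therefore solve in the well-conditioned directions and repeat on the remaining ones.

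> **Algorithm 6.1.** Snapshot solution from fluxes through spheres.
>
> **Input:** $b$, $X$, a tolerance $\eta\in(0,1]$, and row access to $A$.
> **Output:** $\hat x\in\operatorname{span}(X)$.
>
> Set $\hat x=0$, and let $V$ be an $L$-orthonormal basis of $\operatorname{span}(X)$. For $\nu=1,2,\dots$, until $V$ has no columns:
>
> 1. Draw $W$ from Lemma 6.2 with $M=M_\nu=256\nu^2/\eta$.
> 2. Read the rows needed to form $H=W^TAV$ and $h=W^T(b-A\hat x)$.
> 3. Split the SVD as $H=U_1\Sigma_1Q_1^T+U_2\Sigma_2Q_2^T$, where $\Sigma_1$ holds the singular values that are at least $1/4$.
> 4. Update $\hat x\leftarrow\hat x+VQ_1\Sigma_1^{-1}U_1^Th$, and then $V\leftarrow VQ_2$.

**Theorem 6.3.** *For every $b$, every $X\in\mathbb R^{n\times r}$ with $r\le n$, and every conductivity, Algorithm 6.1 terminates almost surely. It reads at most $C\mathcal R(r)/\eta$ rows in expectation, and*

$$\mathbb E\|\hat x-x\|_A^2\le(1+\eta)\min_{v\in\operatorname{span}(X)}\|v-x\|_A^2 .$$

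*Proof.* At the start of round $\nu$, let $k_\nu$ be the number of columns of $V$. Let $d_\nu$ be the $A$-distance from $x$ to the affine space $\hat x+\operatorname{span}(V)$. Both are kept constant after termination. Write $\mathbb E_\nu$ for expectation conditional on the earlier rounds.

*The dimension.* By (3.1), each column $v$ of $V$ satisfies $(Av)^TL^{-1}Av\le4$. So (6.3) gives $\mathbb E_\nu\|H-V^TAV\|_F^2\le4k_\nu/M_\nu$. Since $V^TAV\succeq\frac12I$, every column of $(H-V^TAV)Q_2$ has norm at least $1/4$. Hence

$$\mathbb E_\nu k_{\nu+1}\le64k_\nu/M_\nu\le k_\nu/4.\tag{6.4}$$

This proves almost sure termination.

*The error.* Let $x_G=\hat x+Vu$ be the $A$-orthogonal projection of $x$ onto the current affine space, and let $\rho=A(x-x_G)$. Then

$$V^T\rho=0,\qquad\rho^TL^{-1}\rho\le2d_\nu^2,\qquad h=Hu+W^T\rho .$$

It follows that the next affine space contains $x_G+VQ_1\Sigma_1^{-1}U_1^TW^T\rho$. By Pythagoras, $d_{\nu+1}^2\le d_\nu^2+32\|W^T\rho\|_2^2$. As $W^T\rho=(W-V)^T\rho$, the bound (6.3) yields

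$$\mathbb E_\nu d_{\nu+1}^2\le(1+64/M_\nu)\,d_\nu^2.\tag{6.5}$$

The product of these factors is at most $\exp(\eta\pi^2/24)\le1+\eta$. The affine spaces are nested, so $d_\nu$ increases to the final error. Monotone convergence gives the error bound.

*The cost.* By (3.2), $\mathcal R(k)\le(k/r)^{1/D}\mathcal R(r)$ for $k\le r$. Lemma 6.2, (6.4) and Jensen's inequality bound the expected number of rows by

$$C\sum_{\nu\ge1} M_\nu\,4^{-(\nu-1)/D}\,\mathcal R(r)\le C\mathcal R(r)/\eta.\qquad\square$$

*Proof of Theorem 3.1.* The lower bound is Theorem 5.2 with $K=3$. For the upper bound, take $\eta=1/6$, and stop the algorithm before it exceeds six times its bound on the expected number of rows. Apply Markov's inequality to the row count and to $\|\hat x-x\|_A^2-d_1^2\ge0$. With probability at least $2/3$, the algorithm finishes and $\|\hat x-x\|_A^2\le2d_1^2$. By (3.1), this implies $\|\hat x-x\|_L^2\le8\operatorname{best}(x)^2$. $\square$

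### 6.3 Fixing the rows offline

A practical attraction of SubApSnap is that the same rows serve all parameter values. This can be retained at a small extra cost.

**Corollary 6.4.** *From $X$ alone one can draw a set of at most $s=C\mathcal R(r)\log^2(2r)$ rows that yields a $3$-accurate method. The success probability is for each new conductivity separately. After precomputation, the coefficients of $\hat x$ cost $O(sr^2)$ operations.*

*Proof.* Let $J=\lceil\log_4(100r)\rceil$ and $M=256J$. Draw independent $W_1,\dots,W_J$ from Lemma 6.2 for the initial basis $V_0$. With probability at least $0.95$, they involve at most $CJ^2\mathcal R(r)$ edges in total. Otherwise we declare failure.

In round $\nu$ the basis is $V_0Q$, where $Q$ has orthonormal columns and is independent of $W_\nu$. So $W=W_\nu Q$ satisfies (6.3), and both (6.4) and (6.5) hold with $M_\nu=M$. The algorithm thus finishes within $J$ rounds with probability at least $0.99$. Also $\mathbb Ed_{J+1}^2\le e^{1/4}d_1^2$, so Markov's inequality for $d_{J+1}^2-d_1^2$ gives $d_{J+1}^2\le\frac94d_1^2$ with probability at least $0.77$. The three failure probabilities sum to less than $1/3$, and (3.1) gives the factor 3.

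For the operation count, store $W_\nu^Tb$ and the relevant rows of $GW_\nu$ and $GV_0$. Forming all the matrices $W_\nu^TAV_0$ costs $O(sr^2)$, and each round then costs $O(r^3)$. $\square$

## 7 Discussions and open problems

For the heat equation with row access, a near-best error is available from a sublinear number of rows, but not from a mesh-independent number. With a fixed number $r\ge2$ of snapshots, the worst-case cost is of order $\sqrt n$ in two dimensions and $n^{2/3}/\log n$ in three. We close with the limits of this statement.

**Known parameter structure.** The lower bound assumes that $A(p_*)$ is learnt only from its rows. If an affine formula for $A(p)$ is supplied, as it could be for the particular experiment in [13, §6.1], the Galerkin matrices can be precomputed and no rows are needed. Our results limit what can be proved under closeness or Lipschitz hypotheses. They do not conflict with the accuracy observed in that experiment.

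**Moderate accuracy.** For fixed $K\ge3$ our bounds match. We have not shown that the dependence on a growing $K$ in Theorem 5.2 is attained. Nor have we located the accuracy at which sampling along spheres overtakes Monte Carlo sampling of elements.

**Other meshes and implementation.** The proofs use a uniform grid, and the upper bound relies on its sine basis. We have not optimised the constants or tested Algorithm 6.1 numerically. It would be interesting to know whether $O(\sqrt{nr})$ rows suffice on every shape-regular planar mesh.
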